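\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[A Short Proof of the Matrix Completion Criterion]{A Short Proof of the Matrix Completion Criterion for Realizability of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dobbins characterized the facet-vertex incidences of polytopes by a condition on a lattice together with the existence of a low rank matrix, and showed that these matrices parameterize the linear moduli space. This article derives his theorem from one short induction in linear algebra. The flag connectivity of polytopes, on which the original proof rests, is obtained as a consequence.
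\end{abstract}
\maketitle

\section{Introduction}

A polytope can be described from the inside by its vertices or from the outside by its facets. Suppose we have some points, and some inequalities that they satisfy. We would like to tell, from the dimension and the pattern of equalities alone, that the two lists describe the same polytope. This question is the main step in a realizability theorem of Dobbins \cite[Theorem 1]{dobbins}, stated here as Theorem \ref{thm:main} in Section \ref{sec:main}. The theorem has an algebraic hypothesis, a low rank matrix whose factors supply the points and inequalities, and a combinatorial hypothesis, which ensures that neither list is missing anything.

Dobbins embeds a lattice built from the given relation into the face lattice of the convex hull of the points, and then compares the flag graphs of the two lattices. Both graphs are regular of the same degree and the larger one is connected, so they coincide. This argument takes as input the diamond property and the flag connectivity of convex polytopes. It is the simplest earlier argument we know of, and it remains in use: Gao and Gui \cite[Section 3.3]{gaogui} recently applied it to realize Bruhat intervals.

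For a relation already known to come from a polytope, the corresponding matrices were characterized by D\'iaz \cite{diaz}, whose ideas Dobbins adapts, and by Gouveia et al.\ \cite[Theorem 22]{slack}, who use the homotopy type and cohomology of the boundary. Related tests for the completeness of a list of vertices use homology \cite{jz} or the parity of a covering by cones \cite{ais}.

The proof given here takes a point that satisfies the inequalities and writes it directly as a convex combination of the given points. We move the point until an inequality becomes tight, and repeat one dimension lower. The diamond condition says that the inequalities needed in the next round are among those we have just preserved. This shows that the two descriptions agree without using any topology, any graph, or any fact about the faces of polytopes.

Two ingredients are borrowed. Moving to the boundary and recursing is the classical algorithmic proof of Carath\'eodory's theorem \cite[Section 6.5]{gls}, where the polytope is known in advance. Counting dimensions along a flag appears in \cite{dobbins}, \cite[Lemma 3.1]{gmtw}, and \cite{gaogui}. Our contribution is to observe that the recursion can be steered by the abstract lattice before that lattice is known to be a face lattice.

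Section \ref{sec:def} fixes terminology, Section \ref{sec:main} states and proves the theorem, and Section \ref{sec:rem} comments on the hypotheses.

\section{Definitions}\label{sec:def}

We mostly keep the terminology of \cite{dobbins}. Let $\mc{R}\subseteq I\times J$ be a relation between finite sets. Its {\bf rows} are the sets $F_i=\{j:(i,j)\in\mc{R}\}$, and its {\bf columns} are the sets $\{i:(i,j)\in\mc{R}\}$. A {\bf filled 1-incidence matrix} of $\mc{R}$ is a real $I\times J$ matrix whose entries equal $1$ on $\mc{R}$ and are less than $1$ elsewhere.

The {\bf maxbiclique lattice} $\mc{L}$ of $\mc{R}$ consists of the maximal pairs $(I_0,J_0)$ with $I_0\times J_0\subseteq\mc{R}$, ordered by inclusion of $J_0$. Such a pair is determined by $J_0$, and the sets $J_0$ that occur are the intersections of rows. We therefore regard $\mc{L}$ as the family of all intersections of rows, with $J$ as the empty intersection.

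A {\bf flag} of a finite lattice is a maximal chain. The lattice has {\bf rank} $r$ when every flag has $r+1$ elements, and these elements then have ranks $0,\dots,r$ in order. Such a lattice is {\bf diamond} when every interval of rank $2$ has exactly two middle elements. Its {\bf flag graph} joins two flags when they differ in one element, and the lattice is {\bf flag connected} when this graph is connected.

A polytope has {\bf type} $\mc{R}$ when its facets and vertices are labeled bijectively by $I$ and $J$ so that $\mc{R}$ is their incidence relation. We leave aside the trivial case of a point, so $d\geq1$ throughout. A polytope in $\mb{R}^d$ is {\bf centered} when the origin is in its interior. Each facet then lies on a hyperplane $\langle h_i,x\rangle=1$ for a unique {\bf covertex} $h_i$; the covertices are the vertices of the polar. If $H$ and $W$ have the covertices $h_i$ and the vertices $w_j$ as columns, the {\bf facet-vertex matrix} is $H^*W$, with entries $\langle h_i,w_j\rangle$. The {\bf linear moduli space} of $\mc{R}$ is the set of centered type $\mc{R}$ polytopes modulo invertible linear maps.

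We call $\mc{R}$ {\bf irredundant} when no row is the intersection of a possibly empty family of rows with other indices, and likewise for columns. The incidence relation of a polytope is always irredundant. This convention is tacit in \cite{dobbins}, where $I$ and $J$ are treated as the irreducibles of $\mc{L}$. It is needed for the labels to be bijective, since repeating a column changes neither the isomorphism type of $\mc{L}$ nor the rank of a matrix.

We use the following textbook facts \cite[Sections 2.1 and 2.2]{zieg}. A polytope is the convex hull of its vertices. A face of $\conv S$, for $S$ finite, is the convex hull of the points of $S$ that it contains. The faces of a polytope are exactly the intersections of its facets. Finally, and only for the necessity of the conditions below, the face lattice of a $d$-polytope is diamond of rank $d+1$.

\section{Realizability and the Facet-Vertex Matrix}\label{sec:main}

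Dobbins's theorem is the equivalence of (a) and (b) below, together with the last assertion.

\begin{thm}\label{thm:main}
For an irredundant relation $\mc{R}$ with maxbiclique lattice $\mc{L}$, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item Some $d$-polytope has type $\mc{R}$.
\item $\mc{L}$ is flag connected and diamond of rank $d+1$, and $\mc{R}$ has a filled 1-incidence matrix of rank $d$.
\item $\mc{L}$ is diamond of rank $d+1$, and $\mc{R}$ has a filled 1-incidence matrix of rank $d$.
\end{enumerate}
When these hold, taking the facet-vertex matrix gives a bijection from the linear moduli space of $\mc{R}$ onto the set of all rank $d$ filled 1-incidence matrices of $\mc{R}$.
\end{thm}

The work is done by the next lemma. Neither it nor its corollary requires $\mc{R}$ to be irredundant.

\begin{lem}\label{lem:hull}
Let $\mc{R}$ be a relation whose maxbiclique lattice $\mc{L}$ is diamond of rank $d+1$. Let $h_i,w_j\in\mb{R}^d$ be vectors whose inner products $\langle h_i,w_j\rangle$ form a filled 1-incidence matrix of $\mc{R}$. Then
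\[ \conv\{w_j: j\in J\}=\{x:\langle h_i,x\rangle\leq1\text{ for all }i\in I\}. \]
\end{lem}

\begin{proof}
The inclusion $\subseteq$ is clear. For the other, we pass to homogeneous coordinates. Put $v_j=(w_j,1)$ and $s_i(x,\tau)=\tau-\langle h_i,x\rangle$, so that $s_i(v_j)\geq0$, with equality exactly when $j\in F_i$. For $A\in\mc{L}$, let $V_A$ be the linear span of $\{v_j:j\in A\}$.

If $B\subsetneq A$ in $\mc{L}$, then some row $F_i$ contains $B$ but not $A$, so $s_i$ vanishes on $V_B$ but not on $V_A$. Every flag therefore gives a strictly increasing chain of $d+2$ subspaces of $\mb{R}^{d+1}$, and so
\begin{equation}\label{eq:dim}
\dim V_A=\rank A\qquad\text{for all }A\in\mc{L}.
\end{equation}

Say that $K\subseteq I$ {\bf bounds} $A$ when the sets $A\cap F_k$ for $k\in K$ are exactly the elements of $\mc{L}$ covered by $A$. We prove the following by induction on the rank of $A$.

\smallskip
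\noindent{\bf Claim.} \emph{If $K$ bounds $A$, and $y\in V_A$ satisfies $s_k(y)\geq0$ for all $k\in K$, then $y$ is a nonnegative combination of the $v_j$ with $j\in A$.}
\smallskip

In rank $0$ we have $y=0$ by \eqref{eq:dim}. Otherwise $K$ is nonempty, and $u=\sum_{j\in A}v_j$ satisfies $s_k(u)>0$ for all $k\in K$, since $A\not\subseteq F_k$. Let
\[ t=\min_{k\in K}\frac{s_k(y)}{s_k(u)}\geq0,\qquad z=y-tu. \]
Then $s_k(z)\geq0$ for all $k\in K$, and $s_i(z)=0$ for some $i\in K$. Put $B=A\cap F_i$. We have $V_B\subseteq V_A\cap\ker s_i\subsetneq V_A$, and by \eqref{eq:dim} the first inclusion is an equality, so $z\in V_B$.

If $B$ covers $C$, then the interval $[C,A]$ has a middle element other than $B$. That element is $A\cap F_k$ for some $k\in K$, and its meet with $B$ is $C$, so $C=B\cap F_k$. Hence a subset of $K$ bounds $B$. By induction $z$ is a nonnegative combination of the $v_j$ with $j\in B$, and the claim follows for $y=z+tu$.

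Every element covered by $J$ is a row, so some $K$ bounds $J$. If $x$ satisfies all the inequalities, the claim applies to $(x,1)\in\mb{R}^{d+1}=V_J$ and gives $(x,1)=\sum_j\lambda_j(w_j,1)$ with all $\lambda_j\geq0$. This says that $x$ is a convex combination of the $w_j$.
\end{proof}

With both descriptions of the polytope in hand, we can read off its faces.

\begin{cor}\label{cor:faces}
In Lemma \ref{lem:hull}, $P=\conv\{w_j:j\in J\}$ is a centered $d$-polytope, each of its facets is one of the faces $G_i=\{x\in P:\langle h_i,x\rangle=1\}$, and $G\mapsto\{j:w_j\in G\}$ is an isomorphism from its face lattice onto $\mc{L}$.
\end{cor}

\begin{proof}
By the lemma, a point satisfying all the inequalities strictly, such as the origin, is interior to $P$. So at a relative interior point of a facet some inequality is tight. It is then tight on the whole facet, which must equal the proper face $G_i$. Thus the faces of $P$ are exactly the intersections of the $G_i$. The map sends these onto the intersections of the $F_i$, and its inverse is $A\mapsto\conv\{w_j:j\in A\}$.
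\end{proof}

The next fact is classical, and we need it only because flag connectivity is listed in (b). It also follows from what we have just proved.

\begin{cor}\label{cor:flag}
The face lattice of a $d$-polytope $P$ is flag connected.
\end{cor}

\begin{proof}
We use induction on $d$, the case $d=1$ being clear. Take $P$ centered, of type $\mc{R}$. Fix a component of the flag graph, and let $I'\subseteq I$ be the set of facets occurring in it. By induction the component contains every flag through a facet in $I'$, so a facet sharing a ridge with a member of $I'$ is also in $I'$. A face of a facet is an intersection of ridges in that facet, so the intersections of facets in $I'$ are $P$ and all the faces of these facets. They form a diamond lattice of rank $d+1$. By Corollary \ref{cor:faces}, applied to $\mc{R}\cap(I'\times J)$, this is the whole face lattice. Hence $I'=I$, and the component contains every flag.
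\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose a $d$-polytope has type $\mc{R}$. Its face lattice is isomorphic to $\mc{L}$, which is therefore diamond of rank $d+1$, and flag connected by Corollary \ref{cor:flag}. We may place the polytope in $\mb{R}^d$ so that it is centered. For any centered polytope of type $\mc{R}$, the matrix $W$ has rank $d$ because the polytope is full-dimensional, and $H$ has rank $d$ because it is bounded. So $H^*W$ is a filled 1-incidence matrix of rank $d$. Thus (a) implies (b), and (b) trivially implies (c).

Assume (c), and let $M$ be any rank $d$ filled 1-incidence matrix of $\mc{R}$. Factor $M=H^*W$ with columns $h_i,w_j\in\mb{R}^d$, and let $P$ be the polytope of Corollary \ref{cor:faces}. Every facet of $P$ is some $G_i$, and every vertex is some $w_j$. Conversely, each $G_i$ is an intersection of facets $G_k$, so row $i$ is the intersection of these rows $k$. Each $w_j$ is a convex combination of vertices $w_l$ with positive coefficients, so column $j$ of $\mc{R}$ is the intersection of these columns $l$. By irredundancy, $i$ is one of the $k$ and $j$ is one of the $l$, and no facet or vertex is labeled twice. So $P$ has type $\mc{R}$ and facet-vertex matrix $M$. This proves (a), and shows that the map in the last assertion is onto.

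Finally, an invertible linear map $T$ replaces $W$ by $TW$ and $H^*$ by $H^*T^{-1}$, which leaves $M$ unchanged. If two centered type $\mc{R}$ polytopes with vertex matrices $W$ and $W'$ have the same facet-vertex matrix $M$, then the rows of $W$ and the rows of $W'$ are two bases of the row space of $M$. So $W'=TW$ for an invertible $T$.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

The bijection in Theorem \ref{thm:main} is a homeomorphism. In one direction, each covertex solves a nonsingular linear system given by $d$ vertices of its facet. In the other, any $d$ independent rows of $M$ form the vertex matrix of a representative, and these rows stay independent near $M$.

Condition (c) is not stated in \cite{dobbins}, but its sufficiency can also be extracted from the argument there, which needs connectivity only for the flag graph of the convex hull. The difference here is that sufficiency uses no connectivity at all.

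The diamond condition enters Lemma \ref{lem:hull} once, to supply a second middle element, and it cannot be omitted. Take the four vertices of a centered square and only three of its covertices, so that the rows are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. The relation is irredundant, the matrix has rank $2$, and $\mc{L}$ is flag connected of rank $3$, but the inequalities define an unbounded region. The induction breaks at the intervals $[\emptyset,\{1,2\}]$ and $[\emptyset,\{3,4\}]$, each of which has only one middle element.

The claim in the proof of Lemma \ref{lem:hull} never uses the special form of $v_j$ and $s_i$. For $\mc{L}$ diamond of rank $d+1$, it therefore applies to a rank factorization of any nonnegative matrix of rank $d+1$ with zero set $\mc{R}$. It shows that the cone generated by the columns of one factor is the cone cut out by the rows of the other, with no need to rescale the matrix to that of a polytope first.

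\end{document}
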